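# Learning to Clear a Market with Complementarities Requires Linear Supply

Claude

*Autonomous unpublished manuscript*

**Abstract.** Admission cutoffs and prices are often fitted to one cohort of agents and then posted to the next. Uniform convergence justifies this practice when the supply of each good is roughly as large as the number $m$ of goods. Estimating demand at a single price vector needs only supply of order $\log m$, which raises the question of whether a better learner can close the gap. We show that none can when agents have arbitrary preferences over bundles. Every learner of market-clearing cutoffs needs supply $\Omega(m)$, even with unlimited computation and full access to the sampled preferences. Uniform convergence is therefore optimal up to a logarithmic factor. The same lower bound holds for prices when buyers have budgets. The main tool is a tight $\Omega(k)$ bound on the number of samples needed to find an approximate fixed point of the mean of a random Lipschitz map in $k$ dimensions. In contrast, for agents who want a single good, we show that the optimal supply for learning cutoffs to relative error $\alpha$ is $\Theta(\alpha^{-2}\log m)$.

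**Key words:** sample complexity, market clearing, stable matching, fixed points, uniform convergence

## 1. Introduction

Posted thresholds ration goods in college admissions (Gale and Shapley 1962, Azevedo and Leshno 2016), course allocation (Budish 2011), and online advertising (Devanur and Hayes 2009). An organizer announces a cutoff or a price for each good, and every agent takes the best bundle within her reach. The organizer wants demand to match capacity. Two features make this difficult. (1) *Sampled agents*: the thresholds are computed from past participants and applied to new ones. (2) *Coupled goods*: moving one threshold changes the demand for the other goods, so all thresholds must be fitted together.

The natural measure of data is the *supply*, the number of copies of each good available to a cohort of the same size as the sample. Hsu et al. (2016) proved that Walrasian prices for quasi-linear buyers generalize with relative error $\alpha$ once the supply is $\tilde O(m/\alpha^2)$. They also showed that demand functions have VC dimension $\Omega(m)$, so uniform convergence cannot give less. That lower bound concerns a method of proof. A learner needs only one good vector of thresholds, and it may choose that vector in any way it likes.

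Complementarities remove the structure that usually guides such a choice. Suppose a student wants a lecture only together with its laboratory. Raising the cutoff of the laboratory then lowers the demand for the lecture. With such agents, demand need not satisfy the substitutes property, and it need not be the gradient of any objective. Clearing thresholds still exist, by Brouwer's theorem. Our goal is to determine how much data is needed to find them.

### 1.1. Major Contributions

The central observation is that a sample can estimate demand accurately at almost every price vector and still create many false equilibria. We build markets in which these are statistically indistinguishable from the true one. Our results are as follows.

1. **Supply Lower Bound.** For a constant relative error, every learner of clearing cutoffs needs supply $\Omega(m)$. With less supply, its success probability is exponentially small in $m$. The same holds for prices with budget-constrained buyers (Theorem 6.2). To our knowledge, no superlogarithmic lower bound against arbitrary learners was known.

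2. **Optimality of Uniform Convergence.** A standard argument gives an upper bound of $O(m\log m)$ for cutoffs at the capacities used in the lower bound (Theorem 6.1). The optimal supply is thus $\tilde\Theta(m)$ (Corollary 6.1).

3. **Sample Complexity of Fixed Points.** Finding an approximate fixed point of the mean of a random $O(1)$-Lipschitz self-map of $[0,1]^k$ takes $\Theta(k)$ sampled maps, even if each map is revealed in full (Theorem 5.1).

4. **Logarithmic Supply for Unit Demand.** When agents want single goods, the cutoffs of deferred acceptance generalize with supply $O(\alpha^{-2}\log m)$, which is optimal. With complete lists, the population shares they induce have an exact Dirichlet law (Theorem 6.3).

Our lower bound does not cover quasi-linear buyers without budgets. Remark 6.2 states its scope.

### 1.2. Related Work

**Learning Prices from Samples.** Devanur and Hayes (2009), Agrawal et al. (2014), and Molinaro and Ravi (2014) learn prices from a sample with supply polynomial in $m$. The closest work is Hsu et al. (2016), discussed above. Logarithmic supply suffices for online packing when decisions may be continually revised (Kesselheim et al. 2014), but those algorithms do not output one clearing vector. Azevedo and Leshno (2016) describe stable matchings by cutoffs and prove convergence of sampled cutoffs for a fixed number of schools. Viswanathan et al. (2021) learn equilibria for fixed agents from sampled bundles, which is a different sampling model.

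**Learning Without Uniform Convergence.** Stochastic convex optimization is learnable at dimension-free rates although uniform convergence fails (Shalev-Shwartz et al. 2010, Feldman 2016). Theorem 5.1 shows that fixed points allow no such saving.

**Hardness of Equilibria.** Our maps adapt the embedding of paths into Brouwer functions due to Hirsch et al. (1989), with the two-block encoding of edges used by Rubinstein (2015). Simulating a fixed-point problem by courses and students follows Othman et al. (2016). Those works bound queries or computation. Our learner has no limit on either, and the hardness comes only from sampling. We give the constructions in full.

**Distribution-Free Laws.** Theorem 6.3 parallels the statistically equivalent blocks of Tukey (1947) and the exact law for scenario programs of Campi and Garatti (2008). Its proof combines an exchangeability argument in the style of Efron (1965) with the rotations of Irving and Leather (1986).

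**Notations.** Let $[m]=\{1,\dots,m\}$, $t_+=\max(t,0)$, and $\operatorname{clip}(t)=\min(t_+,1)$. The vector $e_j$ is the $j$-th unit vector. The sign function acts coordinatewise, with $\operatorname{sgn}0=1$.

## 2. Market Clearing Problem

This section defines the Market Clearing Problem (MCP).

### 2.1. Environment

**(I) Participants.** There are $m$ goods. Good $j$ has a known per-capita capacity $c_j\in(0,1]$. Agents are drawn from an unknown population $P$.

**(II) Preferences and Rationing.** Each agent has a *list*, which is a strict ranking of some nonempty bundles $B\subseteq[m]$. Facing thresholds $p\in[0,\infty)^m$, she takes the first available bundle on her list, or nothing if there is none. We consider two rules for availability.

- *Cutoffs.* The agent has scores $\sigma_1,\dots,\sigma_m\ge0$. Bundle $B$ is available if $\sigma_j\ge p_j$ for every $j\in B$.
- *Prices.* The agent has a budget $w\ge 0$. Bundle $B$ is available if $\sum_{j\in B}p_j\le w$.

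An agent has *unit demand* if she lists only singletons.

**(III) Clearing.** Let $D_j(p)$ be the probability that an agent drawn from $P$ takes a bundle containing $j$.

**Definition 2.1 (Approximate Clearing).** A vector $p$ is *$\alpha$-clearing* if $D_j(p)\le(1+\alpha)c_j$ for every $j$, and $D_j(p)\ge(1-\alpha)c_j$ whenever $p_j>0$.

Under the cutoff rule, an $\alpha$-clearing vector describes a stable matching of the population for capacities perturbed by factors in $[1-\alpha,1+\alpha]$.

### 2.2. Learning Protocol

A learner receives $n$ independent agents from $P$, with their entire lists and their scores or budgets. It outputs a vector $p$. It may be randomized and has no computational limit. We write $N_j(p)$ for the number of sampled agents who take good $j$ at $p$.

**Supply.** The supply of good $j$ is $s_j=nc_j$, and the supply of the market is $s=\min_j s_j$. We ask how large $s$ must be for the output to be $\alpha$-clearing with probability $1-\beta$, where $\alpha,\beta\in(0,1)$.

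## 3. Challenges and Resolutions

### 3.1. Pitfall: Failure of Uniform Convergence Does Not Imply Hardness

Let each agent list one uniformly random good from $[m-1]$, followed by good $m$. Let all scores be independent and uniform on $[0,1]$. Set $p_m=0$. For $j<m$, set $p_j$ to the lowest sampled score among the agents who list $j$, or to $1$ if there are none.

No sampled agent takes good $m$. However, Jensen's inequality gives $n\,\mathbb E D_m(p)\ge (m-1)/2$ when $n\ge m$. Uniform convergence therefore needs supply $\Omega(m)$ in this market. Yet the agents have unit demand, so logarithmic supply suffices by Theorem 6.3.

### 3.2. Challenge 1: Hiding an Equilibrium That Must Exist

Standard lower bounds plant one good hypothesis among many unrelated bad ones. Demand is continuous, so it cannot be assigned freely, and a careless interpolation creates equilibria that are easy to find.

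We start from exponentially many public candidates and cancel all but one in pairs, along secret tubes. Each sampled map contains almost every tube, so the mean map retains all the cancellations. A small sample misses many tubes entirely. The candidates those tubes would have cancelled then look exactly like the true one.

### 3.3. Challenge 2: Rational Agents

An agent cannot respond to thresholds by an arbitrary rule. She reacts to a threshold only when it changes her available bundles, and her reaction disturbs the demand for the goods involved. We therefore copy each coordinate into many auxiliary goods and let only a small fraction of the agents consult each copy.

## 4. Learning Algorithms

Both algorithms are for the cutoff rule. The first accepts arbitrary lists, and the second is for unit demand.

**Algorithm 1: Empirical Clearing.**

1. Set $\Lambda=m\ln(2n+1)+\ln(8m/\beta)$.
2. Output any $p$ such that $\sqrt{N_j(p)}\le\sqrt{s_j}+2\sqrt\Lambda$ for all $j$, and $\sqrt{N_j(p)}\ge\sqrt{s_j}-2\sqrt\Lambda$ whenever $p_j>0$. If there is none, output $0$.

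**Algorithm 2: Descending Cutoffs.**

1. Set quotas $q_j=\lceil s_j\rceil$, and start every $p_j$ above all sampled scores.
2. While some $j$ has $p_j>0$ and $N_j(p)<q_j$, lower $p_j$ to the next sampled score for $j$, or to $0$ if none remains.
3. Output $p$.

Algorithm 2 is school-proposing deferred acceptance (Gale and Shapley 1962) run on the sample.

## 5. Connection Between Fixed Points and MCP

### 5.1. Learning a Fixed Point

Let $Q$ be a distribution over maps $f:[0,1]^k\to[0,1]^k$ that are $L$-Lipschitz in the norm $\|\cdot\|_\infty$. Call $y$ an *$\varepsilon$-fixed point of $Q$* if $\|\mathbb E_{f\sim Q}f(y)-y\|_\infty\le\varepsilon$.

**Theorem 5.1.** *There are absolute constants $L\ge1$ and $\varepsilon,\kappa\in(0,1)$ with the following property. For every $d\ge1$ and $k=2d+3$, there is a finite family $(Q_G)$ of finitely supported distributions over $L$-Lipschitz self-maps of $[0,1]^k$. If $G$ is uniformly random, any algorithm given $N$ independent maps from $Q_G$ finds an $\varepsilon$-fixed point of $Q_G$ with probability at most $2^{-d}\kappa^{-N}$.*

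The proof is in Appendix B.

**Remark 5.1.** The bound $N=\Omega(k)$ is tight. For constant $L$ and $\varepsilon$, apply Hoeffding's inequality on a net of size $2^{O(k)}$. With $O(k)$ samples, the empirical mean map is uniformly within $\varepsilon$ of the true mean with high probability. Any of its fixed points is then a solution.

### 5.2. From Maps to Markets

**Lemma 5.1.** *Fix $L\ge1$ and $\varepsilon\in(0,1)$, and set $K=\lceil(3L+1)/\varepsilon\rceil$ and $\alpha=1/(30K)$. Let $m\ge k(K^2+K+3)$ and $c_j=3/(4m+1)$ for all $j$. Under either rationing rule, there is a decoder $y:[0,\infty)^m\to[0,1]^k$ with the following property. For each finitely supported $Q$ as in Section 5.1, there is a population $P_Q$ satisfying Assumption 6.1 such that:*

*(a) An agent from $P_Q$ is generated by a fixed procedure that uses one draw from $Q$ with probability $1/(4m+1)$, and otherwise uses none.*

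*(b) If $p$ is $\alpha$-clearing for $P_Q$, then $y(p)$ is an $\varepsilon$-fixed point of $Q$.*

The proof is in Appendix C.

## 6. Optimal Supply for MCP

### 6.1. Regularity Conditions

**Assumption 6.1 (Regular Population).** Each score, or the budget, has a bounded and atomless distribution.

We impose this assumption throughout. It guarantees that an exactly clearing vector exists (Lemma A.1), so the lower bound is not caused by ties or by nonexistence.

### 6.2. Supply Upper Bound

**Theorem 6.1.** *Under the cutoff rule, Algorithm 1 outputs an $\alpha$-clearing vector with probability at least $1-\beta$ if*

$$s\ge \frac{144}{\alpha^{2}}\Big(m\ln(2n+1)+\ln\frac{8m}{\beta}\Big).$$

This is the usual uniform convergence argument, given in Appendix D.

### 6.3. Supply Lower Bound

**Theorem 6.2.** *There are absolute constants $\alpha_0,\omega>0$ and $m_0$ with the following property. Let $m\ge m_0$ and $c_j=3/(4m+1)$ for all $j$, and fix either rationing rule. If $s\le\omega m$, then for every learner there is a regular population on which its output is $\alpha_0$-clearing with probability at most $2^{-\omega m}$.*

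*Proof.* Take $L,\varepsilon,\kappa$ from Theorem 5.1. Take $K$ and $\alpha_0=\alpha$ from Lemma 5.1. Let $d$ be the largest integer with $(2d+3)(K^2+K+3)\le m$, so that $d=\Omega(m)$.

Draw $G$ uniformly and run the learner on $P_{Q_G}$. By Lemma 5.1(a), its sample can be generated from $N\sim\mathrm{Bin}(n,1/(4m+1))$ draws from $Q_G$, where $N$ is independent of $G$. By Lemma 5.1(b), a successful output yields an $\varepsilon$-fixed point. Applying Theorem 5.1 conditionally on $N$, the success probability is at most

$$2^{-d}\,\mathbb E\,\kappa^{-N}\le 2^{-d}\exp\Big(\frac{n}{(4m+1)\kappa}\Big)=2^{-d}e^{s/(3\kappa)}.$$

This is at most $2^{-\omega m}$ for small enough $\omega$. The success probability for some $G$ is at most this average. ∎

At these capacities $n=s(4m+1)/3$, so the two theorems combine as follows.

**Corollary 6.1.** *Under the cutoff rule, with $c_j=3/(4m+1)$, $\alpha=\alpha_0$, and $\beta=1/3$, the optimal supply lies between $\Omega(m)$ and $O(m\log m)$.*

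**Remark 6.1 (Quasi-Linear Buyers with Budgets).** Given a list and a budget $w$, value the $r$-th bundle from the bottom at $(w+1)r$. Then value each set by its best listed subset, or at $0$ if it has none. At positive prices, a quasi-linear buyer with this monotone valuation and hard budget $w$ behaves exactly like the original agent. In our markets a vector with a zero price is never $\alpha_0$-clearing, however ties are broken. Hence Theorem 6.2 also holds for such buyers.

**Remark 6.2 (Scope).** The hard populations contain agents with exponentially long lists of bundles of size $\Theta(m)$. We prove no polynomial lower bound for bundles of bounded size, or for quasi-linear buyers without budgets. The matching upper bound is for cutoffs at constant $\alpha$.

### 6.4. Unit Demand

**Theorem 6.3.** *Consider unit-demand agents under the cutoff rule, and let $p$ be the output of Algorithm 2.*

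*(a) If $s\ge8\alpha^{-2}\ln(3m/\beta)$, then $p$ is $\alpha$-clearing with probability at least $1-\beta$.*

*(b) If every agent lists all goods and $n\ge\sum_jq_j$, then for every regular population*

$$\Big(D_1(p),\dots,D_m(p),\,1-\sum_jD_j(p)\Big)\sim\mathrm{Dirichlet}\Big(q_1,\dots,q_m,\,n+1-\sum_jq_j\Big).$$

*(c) Let $c_j=1/(2m)$ and $\alpha\le1/4$. Any learner that succeeds with probability $1-\beta$ on all regular unit-demand populations needs*

$$s\ge\frac{(1-\beta)\ln(m/\beta)-\ln2}{32\alpha^2}.$$

#### 6.4.1. Proof Outline

Suppose a fresh agent takes good $j$ at the learned cutoffs. Adding her to the sample, together with one more copy of $j$, leaves the cutoffs unchanged, and this step can be reversed. Exchangeability then gives a recursion for the moments of $D_j(p)$ in which $m$ does not appear. Appendix E has the details.

# Appendix

Appendix A collects two standard facts. Appendices B and C prove the two ingredients of the lower bound. Appendix D proves the general upper bound, and Appendix E treats unit demand.

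## A. Miscellaneous Lemmas

**Lemma A.1.** *Every regular population has a $0$-clearing vector.*

*Proof.* For fixed $p$, almost surely no score equals its cutoff and no bundle costs exactly the budget. Hence $D$ is continuous. Let $M$ exceed all scores and budgets. By Brouwer's theorem, the projection of $p+D(p)-c$ onto $[0,M]^m$ has a fixed point $p$. Since $D_j(p)=0$ when $p_j=M$, we have $p_j<M$. Thus $D_j(p)\le c_j$, with equality if $p_j>0$. ∎

**Lemma A.2 (Relative Deviations; Anthony and Shawe-Taylor 1993, Boucheron et al. 2005).** *Suppose a class of events realizes at most $\Pi$ patterns on any $2n$ points. Let $u$ and $\hat u$ denote the expected and observed counts of an event in $n$ independent samples. With probability at least $1-\beta'$, every event in the class satisfies*

$$|u-\hat u|\le2\sqrt{\max(u,\hat u)\,\big(\ln\Pi+\ln(8/\beta')\big)}.$$

## B. Proof of Theorem 5.1 - Fixed Point Lower Bound

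Set $h=1/20$, $\delta=1/200$, $\kappa=\delta/64$, and $\theta_0=3\pi/2$. We work on $X=[-2,2]^k$ and rescale at the end.

Write $x=(z,\xi,a,b)$ with $z\in\mathbb R^2$, $\xi\in\mathbb R$, and $a,b\in\mathbb R^d$. We use the norm

$$\|x\|=\max(\|z\|_2,|\xi|,\|a\|_\infty,\|b\|_\infty),$$

which satisfies $\|x\|_\infty\le\|x\|\le\sqrt2\|x\|_\infty$. The *angle* of $x$ is the polar angle of $z$, when $z\neq0$. Let $e(\theta)=(\cos\theta,\sin\theta)$.

### B.1. Links and Curves

Let $V=\{-1,1\}^d$ and fix $o\in V$. A *link set* is a set $H\subseteq V\times(V\setminus\{o\})$ in which each vertex has at most one outgoing and at most one incoming link. It is *complete* if it has $2^d-1$ links. In a complete link set $G$, every $v\ne o$ has an incoming link, and exactly one vertex $v^*(G)$ has no outgoing link.

The curve $\Gamma_H$ consists of the following arcs of points $(e(\theta),\xi,a,b)$.

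- **Link arc of $(u,v)\in H$.** Here $\theta\in[0,\pi]$ and $\xi=0$. The pair $(a,b)$ moves linearly from $(u,u)$ to $(u,v)$ on $[0,\pi/2]$, and from $(u,v)$ to $(v,v)$ on $[\pi/2,\pi]$.
- **Vertex arc of $v\neq o$.** Here $\theta\in[\pi,2\pi]$, $\xi=0$, and $a=b=v$.
- **Vertex arc of $o$.** Here $\theta\in[\theta_0-2\delta,2\pi]$, $\xi=\min(1,2\pi-\theta)$, and $a=b=o$.

The arcs join into disjoint strands. Distinct points of $\Gamma_H$ with the same angle have different values of $a\in V$ if $\theta\le\pi/2$, and different values of $b\in V$ otherwise. They are therefore at distance at least $2$.

Each point of $\Gamma_H$ carries two weights $\lambda_1,\lambda_2\in[0,1]$. Both equal $1$ on link arcs. On the vertex arc of $v$, define

- $\lambda_{\rm out}=1$ if $v$ has an outgoing link, and $\lambda_{\rm out}=\operatorname{clip}((2\pi-\theta)/\delta)$ otherwise;
- $\lambda_{\rm in}=1$ if $v$ has an incoming link, and $\lambda_{\rm in}=\operatorname{clip}((\theta-\pi)/\delta)$ otherwise.

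For $v\ne o$, set $\lambda_1=\lambda_2=\min(\lambda_{\rm in},\lambda_{\rm out})$. For $v=o$, set

$$\lambda_1=\min\Big(\lambda_{\rm out},\operatorname{clip}\frac{\theta-\theta_0+2\delta}{\delta}\Big),\qquad \lambda_2=\min\Big(\lambda_{\rm out},\operatorname{clip}\frac{\theta-\theta_0-\delta}{\delta}\Big).$$

Along each strand, the position is $2$-Lipschitz in the angle and the weights are $(1/\delta)$-Lipschitz. Both weights vanish at the ends of a strand.

### B.2. The Vector Field

Let $x_0=(e(\theta_0),1,o,o)$, and define the default field $F_0(x)=x_0-x$.

Say that $x$ is *in the tube* if some $\gamma\in\Gamma_H$ has the same angle $\theta$ as $x$ and $\rho:=\|\gamma-x\|\le4h$. This $\gamma$ is unique. Define the inward and tangent vectors

$$I=\gamma-x,\qquad T=\big((-\sin\theta,\cos\theta),0,0,0\big).$$

Outside the tube, set $F_H=F_0$. Inside the tube, use the weights at $\gamma$ and interpolate linearly in $\rho$ between the following expressions.

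| $\rho$ | $F_H(x)$ |
|---|---|
| $[0,h]$ | $\lambda_1T+(1-\lambda_1)F_0$ |
| $2h$ | $\lambda_2I+(1-\lambda_2)F_0$ |
| $3h$ | $-\lambda_2T+(1-\lambda_2)F_0$ |
| $4h$ | $F_0$ |

Note that $\|F_H\|\le4$ on $X$. Define $f_H(x)=x+F_H(x)/10$.

**Lemma B.1.** *The map $f_H$ sends $X$ into $X$ and is Lipschitz with an absolute constant.*

*Proof.* Outside the tube, $f_H(x)$ is a convex combination of $x$ and $x_0$. Inside the tube, $\|x\|_\infty\le1.2$, so $\|f_H(x)\|_\infty\le1.6$.

Since $X$ is convex, it suffices to prove the Lipschitz bound when $\|x-x'\|\le10^{-3}$. If neither point is in the tube, the bound is clear. Otherwise let $x$ be in the tube, with curve point $\gamma$. Both $z$-components have length at least $0.79$, so the two angles differ by at most $2\|x-x'\|$.

Follow the strand from $\gamma$ to the angle of $x'$, and call the resulting point $\gamma'$. If the strand ends first, prolong it with constant $(\xi,a,b)$ and zero weights. Every other curve point at this angle is at distance at least $2$ from $\gamma'$. This also holds for a prolonged strand, because no arc at that angle carries its vertex in the block that identifies the arc.

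Hence $F_H(x')$ is given by the table with $\gamma'$, read as $F_0$ when $\rho\ge4h$. The table expresses the field as a fixed sum of products of bounded functions, each Lipschitz with an absolute constant. ∎

**Lemma B.2.** *If $G$ is complete and $\operatorname{sgn}a\ne v^*(G)$, then $\|F_G(x)\|\ge\delta/2$.*

*Proof.* Every point within $\delta$ of $x_0$ is in the tube. Outside the tube we therefore have $\|F_G\|=\|F_0\|>\delta$.

Now let $x$ be in the tube. Since $\operatorname{sgn}a\neq v^*$, the point $\gamma$ is not on the vertex arc of $v^*$. Direct computation gives

$$\langle F_0,T\rangle=\sin(\theta_0-\theta).\tag{B.1}$$

The $z$-component of $I$ is radial, hence orthogonal to $T$. So for $\tau\in[0,1]$ and $\rho\ge h$,

$$\|\pm\tau T+(1-\tau)I\|\ge\max\big(\tau,(1-\tau)\rho\big)\ge h/2.\tag{B.2}$$

We also use $\|F_G\|\ge|\langle F_G,T\rangle|$.

*Case 1: $\gamma$ is on the vertex arc of $o$ and $|\theta-\theta_0|\le2\delta$.* Here $\|F_0-I\|=\|x_0-\gamma\|\le2\delta$.

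- If $\rho\ge h$, then $F_G$ is a convex combination of $I$, $F_0$, and one of $\pm T$. Replacing $F_0$ by $I$ and applying (B.2) gives $\|F_G\|\ge h/2-2\delta=3\delta$.
- If $\rho<h$ and $\theta\ge\theta_0-\delta$, then $F_G=T$.
- If $\rho<h$ and $\theta<\theta_0-\delta$, then $F_G$ is a convex combination of $T$ and $F_0$. By (B.1), $\langle F_G,T\rangle\ge\sin\delta\ge\delta/2$.

*Case 2: all other $\gamma$.* Here $\lambda_1=\lambda_2=1$. For $\rho\le h$ we have $F_G=T$, and for $h\le\rho\le3h$ we apply (B.2). For $\rho\ge3h$, write $F_G=-\tau T+(1-\tau)F_0$.

- If $\gamma$ is on the vertex arc of $o$, then $\theta-\theta_0\in[2\delta,\pi/2]$. By (B.1), $\langle F_G,T\rangle\le-\sin2\delta$.
- Otherwise $\gamma$ has $\xi=0$, so the $\xi$-component of $F_0(x)$ is at least $0.8$. If $\tau\le2/3$, the $\xi$-component of $F_G$ exceeds $1/4$. If $\tau>2/3$, then $\langle F_G,T\rangle\le1-2\tau<-1/3$. ∎

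**Lemma B.3.** *Let $H\subseteq G$. Suppose $H$ contains the link of $G$ leaving $\operatorname{sgn}a$ and the link of $G$ entering $\operatorname{sgn}b$, whenever these exist. Then $F_H(x)=F_G(x)$.*

*Proof.* Since $\Gamma_H\subseteq\Gamma_G$, both fields equal $F_0$ outside the tube of $G$. Otherwise let $\gamma\in\Gamma_G$ be the curve point of $x$.

If $\gamma$ is on the arc of a link $(u,v)$, then $u=\operatorname{sgn}a$ or $v=\operatorname{sgn}b$. That link is therefore in $H$, and the weights equal $1$ for both sets.

If $\gamma$ is on the vertex arc of $v$, then $v=\operatorname{sgn}a=\operatorname{sgn}b$. The vertex $v$ has the same links in $H$ and $G$, so the weights agree. ∎

### B.3. The Statistical Argument

For complete $G$, let $Q_G$ be the law of $f_H$, where $H$ omits each link of $G$ independently with probability $\kappa$.

By Lemma B.3, at every $x$ we have $F_H(x)=F_G(x)$ with probability at least $1-2\kappa$. Hence

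$$\|\mathbb EF_H(x)-F_G(x)\|\le16\kappa=\delta/4.$$

With Lemma B.2, this gives

$$\|\mathbb Ef_H(x)-x\|_\infty\ge\frac{\delta}{40\sqrt2}>\frac{\delta}{60}\qquad\text{whenever }\operatorname{sgn}a\neq v^*(G).$$

Rescale $X$ to $[0,1]^k$ and set $\varepsilon=\delta/240$. Every $\varepsilon$-fixed point of $Q_G$ then reveals $v^*(G)$.

Give the algorithm the link sets $H_1,\dots,H_N$, which determine the sampled maps. Let $\bar H$ be their union, and let $Z=2^d-1-|\bar H|$. Then $Z\sim\mathrm{Bin}(2^d-1,\kappa^N)$.

All complete link sets have the same size, so all those containing $\bar H$ have the same likelihood. The posterior of $G$ is uniform over them. Exactly $Z+1$ vertices have no outgoing link in $\bar H$, and each equals $v^*(G)$ for exactly $Z!$ completions. The probability of identifying $v^*(G)$ is thus at most

$$\mathbb E\frac1{Z+1}=\frac{1-(1-\kappa^N)^{2^d}}{2^d\kappa^N}\le2^{-d}\kappa^{-N}.\qquad∎$$

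## C. Proof of Lemma 5.1 - From Maps to Markets

Set $\eta=1/(5k)$ and $W=4K(K+1)$. We measure mass in units of $1/(4m+1)$. Each good then has capacity $3$, and $\alpha$-clearing allows an error of $3\alpha$.

### C.1. The Market

For each coordinate $i\in[k]$, create the following goods:

- one *anchor*;
- two *meters*, $(i,+)$ and $(i,-)$;
- *windows* $(i,l,t)$, with level $l\in\{0,\dots,K\}$ and copy $t\in[K]$.

Any remaining goods are padding. There are three kinds of agents.

**Fillers** list a single good. Their budgets are uniform on the indicated intervals.

| Good | Fillers |
|---|---|
| Anchor | mass $4$ on $[W,W+\alpha\eta]$ |
| Meter | mass $1$ on $[0,\eta]$, and mass $2$ on $[2\eta,4\eta]$ |
| Window | mass $1+2/K$ on $[0,\eta]$, and mass $3-2/K$ on $[3,4]$ |
| Padding | mass $4$ on $[0,1]$ |

**Relays** have mass $1$ for each meter $(i,\pm)$. A relay has a uniform parameter $r\in[0,1]$ and budget $W+\eta(1+r)$. Her first bundle consists of her meter and anchor $i$. Her second bundle consists of all windows $(i,l,t)$ with $l/K\le r$ if her sign is $+$, or with $1-l/K\le r$ if her sign is $-$.

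**Readers** have total mass $1$. A reader independently draws $f\sim Q$, a uniform copy $t\in[K]$, a uniform $U\in[0,1]$, and a uniform budget in $[1,2]$. She lists one bundle for each $\mathbf l\in\{0,\dots,K\}^k$, in lexicographic order. For each $i$, this bundle contains the window $(i,l_i,t)$ and one meter. The meter is $(i,+)$ if $U\le f_i(\mathbf l/K)$, and $(i,-)$ otherwise.

Under the cutoff rule, all of an agent's scores equal the budget given above, with one exception: a relay's score at her own meter is $\eta(1+r)$.

The total mass is $4m+1$, the population is regular, and only readers depend on $Q$. This proves (a).

Let $R_i^\pm$ be the mass of relays of $(i,\pm)$ whose first bundle is unavailable at $p$. Define the decoder by $y_i(p)=R_i^+$.

### C.2. Analysis of Clearing Vectors

Fix an $\alpha$-clearing vector $p$.

*Step 1: Anchors.* If an anchor's threshold is below $W$, its demand is at least $4$. If it is above $W+\alpha\eta$, its demand is at most $2$. So the threshold lies in $[W,W+\alpha\eta]$.

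*Step 2: Meters.* Fix a meter. Write its threshold as $\eta\tau$, let $\mu\in[0,1]$ be the mass of readers taking it, and let $R$ be its value of $R_i^\pm$.

By Step 1, a relay's first bundle is available exactly when $1+r\ge\tau+\zeta$. Here $\zeta=0$ for cutoffs, and $\zeta\in[0,\alpha]$ for prices. Thus the excluded relays are those with $r<R$, and

$$0\le R-\operatorname{clip}(\tau-1)\le\alpha.$$

The excluded fillers have mass $\min(\tau,4)-\operatorname{clip}(\tau-1)$. The meter's demand is therefore within $\alpha$ of $\mu+4-\min(\tau,4)$. This rules out $\tau=0$, and clearing then gives $|\min(\tau,4)-1-\mu|\le4\alpha$.

It follows that every meter has threshold at most $4\eta$. Restoring the indices, we also obtain

$$|R_i^\pm-\mu_i^\pm|\le5\alpha.\tag{C.1}$$

*Step 3: Windows.* Call the demand for a window from relays and readers its *load*. The load is at most $(1-l/K)+l/K+1/K\le2$. A threshold above $4$ would exclude all fillers and violate clearing. So every window has threshold at most $4$, and every relay's second bundle is available.

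If the threshold exceeds $\eta$, the fillers demand at most $3-2/K$. If it is below $3$, they demand at least $3-2/K$. Clearing therefore gives

$$\text{load}<\tfrac2K-3\alpha\ \Longrightarrow\ \text{threshold}\le\eta,\qquad \text{load}>\tfrac2K+3\alpha\ \Longrightarrow\ \text{threshold}\ge3.\tag{C.2}$$

The relays' part of the load on window $(i,l,t)$ is exactly

$$(R_i^+-l/K)_++(R_i^--1+l/K)_+.\tag{C.3}$$

*Step 4: Every reader takes a bundle.* Since $\mu_i^++\mu_i^-\le1$, (C.1) gives $R_i^-\le1-y_i+10\alpha$. So (C.3) is at most $|y_i-l/K|+10\alpha$. At the level nearest to $Ky_i$, the total load is at most

$$\frac1{2K}+10\alpha+\frac1K<\frac2K-3\alpha.$$

By (C.2), these windows have thresholds at most $\eta$. The thresholds in the corresponding bundle sum to at most $k(\eta+4\eta)=1$. This bundle is available to every reader under both rules. Hence $\mu_i^++\mu_i^-=1$.

*Step 5: Every reader's bundle is close to $y$.* Now (C.1) gives $R_i^-\ge1-y_i-10\alpha$. So (C.3) is at least $|y_i-l/K|-10\alpha$.

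If $|y_i-l/K|>3/K$, the load exceeds $2/K+3\alpha$. By (C.2), that window is out of reach of all readers. Every reader therefore takes a bundle with $\|\mathbf l/K-y\|_\infty\le3/K$.

*Step 6: The fixed point.* By Step 5 and the Lipschitz property, a reader takes meter $(i,+)$ if $U\le f_i(y)-3L/K$. She does not take it if $U>f_i(y)+3L/K$. Since $U$ is uniform and independent of $f$, we get $|\mu_i^+-\mathbb Ef_i(y)|\le3L/K$. With (C.1),

$$|y_i-\mathbb Ef_i(y)|\le 3L/K+5\alpha\le\varepsilon .$$

This proves (b). ∎

## D. Proof of Theorem 6.1 - Supply Upper Bound

On $2n$ agents, each cutoff admits one of at most $2n+1$ subsets. So for each $j$, the events "takes $j$ at $p$" realize at most $(2n+1)^m$ patterns.

Apply Lemma A.2 to each good with $\beta'=\beta/m$. Since $|u-\hat u|\ge|\sqrt u-\sqrt{\hat u}|\sqrt{\max(u,\hat u)}$, with probability at least $1-\beta$ we have

$$\big|\sqrt{nD_j(p)}-\sqrt{N_j(p)}\big|\le2\sqrt\Lambda\qquad\text{for all } j \text{ and } p.$$

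On this event, the vector of Lemma A.1 passes the test in Algorithm 1. Any vector that passes satisfies $\sqrt{nD_j(p)}\le\sqrt{s_j}+4\sqrt\Lambda$. When $p_j>0$, it also satisfies $\sqrt{nD_j(p)}\ge\sqrt{s_j}-4\sqrt\Lambda$.

The assumption on $s$ gives $4\sqrt\Lambda\le\alpha\sqrt{s_j}/3$. Squaring shows that the output is $\alpha$-clearing. ∎

## E. Proof of Theorem 6.3 - Unit Demand

Almost surely, the sampled scores at each good are distinct and positive. For a sample $S$ and positive integer quotas $q$, let $p(S,q)$ be the output of Algorithm 2 run with those quotas. Raising other cutoffs never makes an agent leave good $j$, and we use this fact repeatedly.

### E.1. Characterizing the Output

Call $p$ *sufficient* if $N_j(p)\ge q_j$ whenever $p_j>0$. The output is sufficient, and we claim that it dominates every sufficient $p'$.

Otherwise, consider the first step that lowers some $p_j$ below $p'_j$. Just before this step, $p\ge p'$, and $p_j$ and $p'_j$ admit the same sampled agents. So $N_j(p')\le N_j(p)<q_j$. Since $p_j'>0$, this contradicts the sufficiency of $p'$.

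An agent taking $j$ is *marginal* if her score at $j$ equals $p_j$, and *interior* otherwise. A good with a marginal agent *points to* the option she would take if that good were removed. This option may be nothing.

**Lemma E.1.** *We have $p=p(S,q)$ if and only if both conditions below hold.*

*(i) For each $j$, either $p_j=0$ and $N_j(p)<q_j$, or $N_j(p)=q_j$ and $j$ has a marginal agent.*

*(ii) The pointers contain no cycle.*

*Proof.* Let $p=p(S,q)$. If $N_j(p)\ge q_j$, raise $p_j$ to the $q_j$-th highest score among the agents taking $j$. The new vector is sufficient, so by maximality it equals $p$. This gives (i).

If the pointers contain a cycle, raise the cutoffs on it slightly. Each marginal agent on the cycle moves to the next good, where her score is strictly above the old cutoff because scores are distinct. No other agent moves. All counts are preserved, which contradicts maximality. This gives (ii).

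Conversely, suppose (i) and (ii) hold. Then $p$ is sufficient, so $p':=p(S,q)\ge p$. Suppose $J=\{j:p'_j>p_j\}$ is nonempty.

Every agent who takes a good in $J$ at $p'$ also does so at $p$. There are at least $\sum_{j\in J}q_j$ such agents at $p'$, and at most that many at $p$. The two sets of agents therefore coincide. Each $j\in J$ thus has $N_j(p)=q_j$, and so has a marginal agent at $p$.

At $p'$, this agent loses access to $j$ but still takes a good in $J$. The pointer of $j$ must then lie in $J$, since an option outside $J$ would remain available and she would take it. So $J$ contains a cycle, contradicting (ii). ∎

Conditions (i) and (ii) are unaffected by adding or removing an interior agent together with one unit of quota. Hence, if an agent $x$ is interior at $j$ under $p$, then

$$p=p(S,q)\iff p=p(S+x,\,q+e_j).\tag{E.1}$$

### E.2. Proof of Parts (a) and (b)

Write $\mathbb E_{n,q}$ for expectation with $p=p(S,q)$ and $|S|=n$. Since scores are atomless, $D_j(p)$ is the conditional probability that a fresh agent is interior at $j$. By (E.1) and exchangeability of the $n+1$ agents, every measurable $g\ge0$ satisfies

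$$\mathbb E_{n,q}\big[D_j(p)\,g(p)\big]=\mathbb E_{n+1,\,q+e_j}\Big[\frac{Y_j}{n+1}\,g(p)\Big].\tag{E.2}$$

Here $Y_j$ counts the interior agents at $j$ in the larger market. By Lemma E.1, $Y_j\le q_j$, with equality if $p_j>0$.

*Part (b).* Every cutoff is positive. Indeed, a zero cutoff would leave no agent unassigned, and (i) would then give $n<\sum_jq_j$. The same holds after adding equally many agents and units of quota. Iterating (E.2) gives, for nonnegative integers $r_j$,

$$\mathbb E\prod_jD_j(p)^{r_j}=\frac{\prod_j q_j(q_j+1)\cdots(q_j+r_j-1)}{(n+1)(n+2)\cdots(n+\sum_jr_j)}.$$

These are the moments of the stated Dirichlet law. Moments determine a law on a bounded set.

*Part (a).* Write $D_j=D_j(p)$ and $r=\lfloor\alpha s_j/2\rfloor$. The assumption on $s$ gives $1\le r<q_j\le n$.

Iterating (E.2) gives $\mathbb E(nD_j)^r\le(q_j+r-1)^r\le(s_j+r)^r$. By Markov's inequality,

$$\Pr\big(D_j>(1+\alpha)c_j\big)\le\Big(\frac{1+\alpha/2}{1+\alpha}\Big)^r\le e^{-\alpha r/4}.$$

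For the lower tail, apply (E.2) at $(n-1,q-e_j)$. The choice $g=\mathbf 1\{p_j>0,D_j=0\}$ shows that this event has probability zero under $(n,q)$. Define

$$M_r(n,q)=\mathbb E_{n,q}\big[D_j^{-r}\,\mathbf 1\{p_j>0,D_j>0\}\big].$$

Taking $g$ to be the integrand gives $M_r(n,q)=\frac{n}{q_j-1}M_{r-1}(n-1,q-e_j)$. Since $M_0\le1$, we get $M_r(n,q)\le(n/(s_j-r))^r$. By Markov's inequality,

$$\Pr\big(p_j>0,\ D_j<(1-\alpha)c_j\big)\le\Big(\frac{1-\alpha}{1-\alpha/2}\Big)^r\le e^{-\alpha r/4}.$$

The two tails sum to at most $3e^{-\alpha^2s_j/8}$. A union bound over the goods proves (a).

### E.3. Proof of Part (c)

Under $P_0$, each agent lists one uniformly random good and has independent uniform scores in $[0,1]$. The population $P_j$ differs only in the score at $j$ of the agents who list $j$. That score has density $1-4\alpha$ on $[0,1/2]$ and $1+4\alpha$ on $(1/2,1]$.

Under $P_0$, clearing requires $|p_i-1/2|\le\alpha/2$ for all $i$. Since $(1+4\alpha)(1-\alpha)>1+\alpha$, clearing under $P_j$ requires the event

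$$A_j=\big\{p_j>(1+\alpha)/2,\ \text{ and }\ |p_i-1/2|\le\alpha/2\text{ for all }i\ne j\big\}.$$

These events are disjoint, and each is a failure under $P_0$. So some $A_j$ has probability at most $\beta/m$ under $P_0$, while it has probability at least $1-\beta$ under $P_j$. By data processing, and since KL divergence is at most $\chi^2$ divergence,

$$(1-\beta)\ln\frac m\beta-\ln2\le n\,\mathrm{KL}(P_j\|P_0)\le\frac{16\alpha^2n}{m}=32\alpha^2s.\qquad∎$$
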